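# Autocorrelations Determine the Mixing Rates of Circular Mixture Transition Distribution Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the dependence in a circular mixture transition distribution process is visible in its autocorrelations. The order may be finite or infinite, and the weights and signs are arbitrary. The binding density is assumed to be continuous and positive, with mean direction zero and no nontrivial trigonometric moment larger in modulus than the first. For each such process, the $\alpha$-, $\rho$-, $\beta$-, $\varphi$- and $\psi$-mixing coefficients and the past–future information are determined, up to constant factors, by four norms of one Hankel matrix of autocorrelations. Except for $\psi$-mixing, the constants can be chosen to depend only on the binding density, provided that the upper bounds are delayed by a multiple of a quantile of the lag distribution. We also show that the information between the adjacent past and future is comparable to $\sum_k k|r_k^{(C)}|$, uniformly in the order, where $r_k^{(C)}$ is the circular autocorrelation function.

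**keywords:** chain of infinite order, circular statistics, Hankel matrix, mixing coefficient, mutual information, strong Szegő theorem

## 1 Introduction

Serial dependence in directional data, such as wind bearings or animal headings, is commonly summarized by the circular autocorrelation function (CACF). It applies the coefficient of Fisher and Lee (1983) to lagged pairs; see Holzmann et al. (2006). Ogata and Shiohama (2023) combined the circular Markov process of Wehrly and Johnson (1980) with the mixture transition distribution (MTD) of Raftery (1985). For a binding density with mean direction zero, they showed that the CACF of the resulting MTD-AR($p$) process is a product of two autocorrelation functions of linear autoregressions.

This resemblance to linear models concerns only second moments. The process itself is nonlinear, since it copies one past angle and perturbs it. We ask whether its autocorrelations also determine its mixing coefficients, which involve all functions of the past and the future. In particular, the CACF is quadratic in the ordinary correlations, as information is for weakly correlated Gaussian variables. Does it measure information?

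For Gaussian sequences, the links between dependence, Hankel operators and the strong Szegő theorem are classical; see Ibragimov and Rozanov (1978), Peller and Khrushchev (1982) and Bingham (2012). For chains of infinite order on discrete alphabets, Bressaud et al. (1999), Fernández and Maillard (2005) and Fokianos and Truquet (2019) obtained upper bounds. The closest works are Gallesco et al. (2014) and Gallesco and Takahashi (2020). The former characterizes total variation convergence and $\beta$-mixing on finite alphabets by square-summability conditions, without rates. The latter bounds the uniform mixing rate under polynomially decaying variations, with an arbitrarily small loss in the exponent.

Under Assumption 1 below, we obtain matching upper and lower bounds for all five classical mixing coefficients and for the information. No regularity or moment condition is placed on the weights, and the binding density may be arbitrarily concentrated. To our knowledge, such bounds have not been obtained for any class of MTD models with general weights.

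The main step is to expand the effect of one past observation over trees. Every branching is then shown to have a bounded total cost, so that single lines of descent determine the order. The use of ancestral trees with an $L^2$ estimate is related to Lubetzky and Sly (2016) and Cox et al. (2016). The idea that additional observation noise makes the second eigenvalue decisive appears in Janson and Mossel (2004).

Section 2 describes the model, Section 3 states the results, and Section 4 gives examples. Section 5 concludes. The proofs are in Appendix A.

## 2 Mixture Transition Distribution Models of Arbitrary Order

All densities are taken with respect to the uniform probability measure $d\theta$ on the circle. Let $a_j\ge0$ with $\sum_{j\ge1}a_j=1$, let $q_j\in\{-1,1\}$, and put $A_k=\sum_{j\ge k}a_j$. We consider the transition density
$$f(\theta_t\mid\theta_{<t})=\sum_{j\ge1}a_j\,g(\theta_t-q_j\theta_{t-j}).\tag{1}$$
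The MTD-AR($p$) model is the case $a_j=0$ for $j>p$. The following assumption on the binding density $g$ is in force throughout.

**Assumption 1.**

(a) $g$ is continuous and positive.

(b) $\rho_1=\int e^{\mathrm i\theta}g(\theta)\,d\theta$ is real and positive, and $|\int e^{\mathrm il\theta}g(\theta)\,d\theta|\le\rho_1$ for every integer $l\ne0$.

Part (b) holds for every non-uniform density that is symmetric about zero and non-increasing on $[0,\pi]$. Indeed, such a density is a mixture of uniform densities on arcs $[-s,s]$, and $|\sin ls|\le |l|\sin s$. The centered von Mises and wrapped Cauchy densities are therefore included. We write
$$\delta=\min g,\qquad M=\max g,\qquad\kappa=1-\delta,\qquad K=(1-\rho_1)^{-1}.$$

### 2.1 Stationarity and autocorrelations

We use a standard construction; see Comets et al. (2002) and De Santis and Piccioni (2015). Take independent variables $R_t\sim\mathrm{Bernoulli}(\delta)$, $V_t$ uniform, $L_t$ with law $(a_j)$, and $\xi_t$ with density $(g-\delta)/\kappa$. Set
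$$\Theta_t=V_t\quad\text{if }R_t=1,\qquad\Theta_t=q_{L_t}\Theta_{t-L_t}+\xi_t\quad\text{if }R_t=0.\tag{2}$$
In the second case, $t-L_t$ is called the parent of $t$. Every time counts as its own ancestor and descendant.

Every ancestral line is finite, so (2) defines a stationary solution of (1) with uniform marginals. If the process is started from any past before a time $r$, the law of a fixed finite block converges in total variation to its stationary law as $r\to-\infty$, uniformly in that past. Hence the stationary solution is unique. Moreover, $\bigcap_r\mathcal F_r$ is trivial, where $\mathcal F_r=\sigma(\Theta_s:s\le r)$.

Following Ogata and Shiohama (2023), let
$$\phi_1(z)=1-\rho_1\sum_ja_jz^j,\qquad\phi_2(z)=1-\rho_1\sum_jq_ja_jz^j.$$
Let $u_k$ and $\tilde u_k$ be the Taylor coefficients of $1/\phi_1$ and $1/\phi_2$, extended by zero to $k<0$. Then $|\tilde u_k|\le u_k$, $u_k\ge\rho_1a_k$ and $\sum_ku_k=K$. The process $X_t=\cos\Theta_t$ satisfies
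$$X_t=\rho_1\sum_ja_jX_{t-j}+e_t=\sum_{k\ge0}u_ke_{t-k},\tag{3}$$
where the $e_t$ are martingale differences. The sine process satisfies the analogous equation with $\phi_2$. The two autocorrelation functions are, for $k\ge0$,
$$\gamma_k=\frac{\sum_iu_iu_{i+k}}{\sum_iu_i^2},\qquad\tilde\gamma_k=\frac{\sum_i\tilde u_i\tilde u_{i+k}}{\sum_i\tilde u_i^2}.\tag{4}$$
Since $\rho_1<1$, the Yule–Walker equations are contractions in the supremum norm. They show that the cross-correlations vanish and that $|\tilde\gamma_k|\le\gamma_k$. The CACF is thus $r_k^{(C)}=\gamma_k\tilde\gamma_k$.

## 3 Dependence Structures of the Process

Consider the past $\mathcal F_0$ and the future $\sigma(\Theta_t:t\ge n)$, for $n\ge1$. Let $\rho(n)$ be their maximal correlation and $I(n)$ their mutual information. Let $\beta(n)$ and $\varphi(n)$ be the mean and the essential supremum of the total variation distance between the conditional and unconditional laws of the future. Finally, let $\alpha(n)$ and $\psi(n)$ be the suprema of
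$$|P(A\cap B)-P(A)P(B)|\qquad\text{and}\qquad\Big|\frac{P(A\cap B)}{P(A)P(B)}-1\Big|$$
over past events $A$ and future events $B$. Recall that $\alpha(n)\le\rho(n)$; see Bradley (2005).

Define the Hankel matrix $H_n=(\gamma_{t-s})_{t\ge n,\,s\le0}$. We use its operator norm $\|H_n\|_{\rm op}$ on $\ell^2$ and the three norms
$$\|H_n\|_{\rm HS}^2=\sum_{k\ge n}(k-n+1)\gamma_k^2,\qquad\|H_n\|_{\infty\to2}^2=\sum_{t\ge n}\Big(\sum_{k\ge t}\gamma_k\Big)^2,\qquad\|H_n\|_{\infty\to1}=\sum_{k\ge n}(k-n+1)\gamma_k.$$
The notation $\asymp$ means that two quantities bound each other up to constant factors. Both may be infinite.

### 3.1 Bounds that are uniform in the order

**Theorem 1.** *Under Assumption 1, there are constants $c,C,\eta>0$ and a positive integer $k_0$, depending only on $g$, with the following property. For any weights and signs, let $m\ge1$ satisfy $A_{m+1}\le\eta$. Then, for all $n\ge1$ and $n^+=n+k_0m$,*
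$$\begin{aligned}\alpha(n)&\ge c\|H_n\|_{\rm op},&\rho(n^+)&\le C\|H_n\|_{\rm op},\\ I(n)&\ge c\|H_n\|_{\rm HS}^2,&I(n^+)&\le C\|H_n\|_{\rm HS}^2,\\ \beta(n)&\ge c\min\{1,\|H_n\|_{\rm HS}\},&\beta(n^+)&\le C\|H_n\|_{\rm HS},\\ \varphi(n)&\ge c\min\{1,\|H_n\|_{\infty\to2}\},\qquad&\varphi(n^+)&\le C\|H_n\|_{\infty\to2}.\end{aligned}$$

For an MTD-AR($p$) process, one may always take $m=p$. When the past and the future are adjacent, no delay is needed for the information, and the CACF itself gives the answer.

**Theorem 2.** *Under Assumption 1, for all weights and signs, and with constants depending only on $g$,*
$$I(1)\asymp\sum_{k\ge1}k\,|r_k^{(C)}|\asymp\sum_{j\ge1}j\,a_j^2.$$

**Remark 1.** For a Gaussian autoregression with partial autocorrelations $\varpi_k$, one has $I(1)=-\frac12\sum_kk\log(1-\varpi_k^2)$, which is the quantity in the strong Szegő theorem. Theorem 2 is a circular counterpart of this formula, with the CACF in the role of a squared correlation.

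### 3.2 Exact orders and mixing criteria

**Theorem 3.** *Under Assumption 1, for all $n\ge1$, with constants depending only on $g$ and the weights,*
$$\alpha(n)\asymp\rho(n)\asymp\|H_n\|_{\rm op},\qquad I(n)\asymp\|H_n\|_{\rm HS}^2,\qquad\beta(n)\asymp\min\{1,\|H_n\|_{\rm HS}\},$$
$$\varphi(n)\asymp\min\{1,\|H_n\|_{\infty\to2}\},\qquad\psi(n)\asymp\|H_n\|_{\infty\to1}.$$

**Theorem 4.** *Under Assumption 1, the process is always $\rho$-mixing. Moreover:*

(a) *If $\sum_jja_j^2<\infty$, then $\beta(n)\to0$ and $I(n)\to0$. Otherwise $\beta(n)=1$ and $I(n)=\infty$ for all $n$.*

(b) *If $\sum_jA_j^2<\infty$, then $\varphi(n)\to0$. Otherwise $\varphi(n)=1$ for all $n$.*

(c) *If $\sum_jja_j<\infty$, then $\psi(n)\to0$. Otherwise $\psi(n)=\infty$ for all $n$.*

The thresholds in (a) and (b) correspond to the square-summability conditions of Gallesco et al. (2014). Zero–one alternatives of this kind are reviewed in Bradley (2005); we give direct proofs.

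### 3.3 The role of the signs

The matrix $H_n$ does not involve the signs, whereas the CACF does. Let $d$ be the greatest common divisor of the lags with $a_j>0$. We call the signs *balanced* if either $q_j=1$ for all these lags or $q_j=(-1)^{j/d}$ for all these lags.

**Theorem 5.** *Under Assumption 1, if the signs are balanced, then $|r_k^{(C)}|=\gamma_k^2$ and, with constants depending on $g$ and the weights,*
$$I(n)\asymp\sum_{k\ge n}(k-n+1)\,|r_k^{(C)}|.\tag{5}$$
*If the order is finite and the signs are not balanced, then the right-hand side of (5) divided by $I(n)$ tends to zero exponentially fast.*

## 4 Examples

For finite order, let $1/G$ denote the positive zero of $\phi_1$. The renewal theorem shows that $u_kG^{-k}$ is bounded and has a positive limit along the multiples of $d$.

**Remark 2 (MTD-AR(2) case).** Ogata and Shiohama (2023) plot the CACF for $(a_1,a_2)=(0.3,0.7)$ and a wrapped Cauchy density with $\rho_1=0.9$. For all four choices of signs, $I(n)\asymp G^{2n}$ with $G^2\approx0.884$. The signs are balanced when $q_2=1$, and the CACF then has this same rate. When $q_2=-1$, the CACF is $O(0.747^k)$. Its faster decay does not indicate faster mixing.

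**Remark 3 (equal weights).** Let $a_j=1/p$ for $j\le p$. Theorem 2 shows that $I(1)$ is bounded in $p$. Since $u_k\le K\rho_1^{k/p}/p$, Theorem 1 gives $\beta(n+k_0p)\le C\rho_1^{n/p}$.

On the other hand, $\rho_1^2\le G^p\le\rho_1$ by Jensen's inequality. The sequence $K^{-1}\sum_{k\ge t}u_k$ solves the recursion (3) without noise, with initial values one, and so lies between $G^{t+p}$ and $G^t$. Thus $\|H_n\|_{\infty\to2}\asymp\sqrt p\,G^n$ uniformly in $p$. A typical past is forgotten in time of order $p$, while the worst past requires time of order $p\log p$.

**Remark 4 (polynomial weights).** Let $a_j\asymp j^{-\nu}$ with $\nu>1$. If $\ell$ lags sum to $k$, then one of them is at least $k/\ell$, and it follows that $u_k\asymp\gamma_k\asymp k^{-\nu}$. Therefore
$$\alpha(n)\asymp\rho(n)\asymp\beta(n)\asymp n^{1-\nu},\qquad\varphi(n)\asymp n^{3/2-\nu}\ \ (\nu>3/2),\qquad\psi(n)\asymp n^{2-\nu}\ \ (\nu>2).$$
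For discrete chains with the same variation rate, the bound of Gallesco and Takahashi (2020) is $\varphi(n)=O(n^{3/2-\nu+\epsilon})$ for every $\epsilon>0$. In the present model, the $\epsilon$ is removed and the rate is attained.

**Remark 5 (lacunary weights).** Let $a_j$ be proportional to $j^{-1/2}$ when $j$ is a power of two, and zero otherwise. Then the autocorrelations are summable and the process is $\rho$-mixing, but $\beta(n)=1$ for every $n$.

## 5 Conclusion

Under Assumption 1, the autocorrelations of $\cos\Theta_t$ determine the order of each classical mixing coefficient of a circular MTD process. The CACF measures the information between the adjacent past and future for all signs. For finite order, it gives the correct decay of information across a gap exactly when the signs are balanced.

We have not treated a nonzero mean direction. We also do not know whether the delay in Theorem 1 can be removed while keeping the constants independent of the weights.

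## A Appendix

Below, $c$ and $C$ depend only on $g$, while $C_a$ may also depend on the weights.

Put $W_n=(u_{t-s})_{t\ge n,\,s\le0}$. Each of the four norms is monotone in the nonnegative entries, and $W_{n+i}$ is a submatrix of $W_n$. Hence (4) gives
$$K^{-2}\|W_n\|\le\|H_n\|\le K\|W_n\|,$$
and it suffices to work with $W_n$. Fix $1\le n\le N$, and let $W$ consist of the rows $t\le N$ of $W_n$. Each dependence coefficient is the increasing limit, as $N\to\infty$, of its version for $(\Theta_n,\dots,\Theta_N)$.

A *history* is a sequence $x=(x_s)_{s\le r}$ with $r<n$. We write $P_x$ and $E_x$ for the process continued from $x$. The density of a finite block under $P_x$ is bounded above and below, and is continuous in $x$ for the product topology. The stationary law has full support. Essential suprema over histories are therefore suprema, and bounds for histories differing in finitely many places extend to all pairs.

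Let $\mathbf 0$ be the zero history ending at time $0$. Solving (3) for the mean gives, for $t\ge1$,
$$E_{\mathbf 0}X_t=\rho_1\sum_{v=1}^tu_{t-v}A_v=K^{-1}\sum_{k\ge t}u_k.\tag{6}$$
The second equality holds because $1-E_{\mathbf 0}X_t$ solves the same recursion with constant input $1-\rho_1$ and zero initial values. Consequently,
$$\|W_n\|_{\infty\to2}<\infty\iff\sum_jA_j^2<\infty,\qquad\|W_n\|_{\infty\to1}<\infty\iff\sum_jja_j<\infty.\tag{7}$$

For continuous functions $h$ with $\int h=0$, define
$$\|h\|_*=\max\{\|h\|_\infty,\ M\rho_1^{-1}\|h\|_2\}.$$
The function $\int h(y)g(\cdot\mp y)\,dy$ has supremum at most $M\|h\|_2$ and $L^2$ norm at most $\rho_1\|h\|_2$. Thus
$$\Big\|\int h(y)g(\cdot\mp y)\,dy\Big\|_*\le\rho_1\|h\|_*.\tag{8}$$

Let $F$ be a bounded function of $(\theta_n,\dots,\theta_N)$. For a history $x$ ending at $r$, a set $S\subset(r,N]$ and such functions $h=(h_t)_{t\in S}$, put
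$$J_x(S,h)=\int F\prod_{t\in S}h_t(\theta_t)\prod_{t\in(r,N]\setminus S}f(\theta_t\mid\theta_{<t})\,d\theta_{r+1}\cdots d\theta_N,$$
where $\theta_s=x_s$ for $s\le r$. Let $D_x(S)$ be the supremum of $|J_x(S,h)|$ over $\|h_t\|_*\le1$. Write $D(S)$ for its value at the history $\Theta_{<n}$.

For $s<n$, let $\mathcal T_s$ be the set of trees rooted at $s$ whose vertices are distinct integers, increasing along edges, whose leaves lie in $[n,N]$, and whose other vertices are less than $n$. For $\tau\in\mathcal T_s$, let $\partial\tau$ be its set of leaves, and put
$$w(\tau)=\prod_{\text{edges }(v,t)}\rho_1a_{t-v}.$$

**Lemma 1.** *Let $\lambda_0=(M/\rho_1)^4$. If two histories $x,x'$ differ only at time $s$, then*
$$|E_{x'}F-E_xF|\le\sum_{\tau\in\mathcal T_s}\lambda_0^{|\partial\tau|}\,w(\tau)\,E_xD(\partial\tau).$$

**Proof** Replacing $x$ by $x'$ adds $a_{t-s}k_t(\theta_t)$ to the transition density at time $t$, where
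$$k_t=g(\cdot-q_{t-s}x'_s)-g(\cdot-q_{t-s}x_s).$$
We have $\int k_t=0$ and $\|k_t\|_*\le\Lambda:=M^2/\rho_1$. Expanding the product gives
$$J_{x'}(S,h)-J_x(S,h)=\sum_{\emptyset\ne T\subset(r,N]\setminus S}\Big(\prod_{t\in T}a_{t-s}\Big)J_x\big(S\cup T,(h,k)\big).\tag{9}$$
With $S=\emptyset$, this yields
$$|E_{x'}F-E_xF|\le\sum_{T\ne\emptyset}\Lambda^{|T|}\Big(\prod_{t\in T}a_{t-s}\Big)D_x(T).\tag{10}$$

Now let $v=r+1<n$, and let $xz$ denote $x$ extended by the value $z$ at time $v$. If $v\notin S$, then
$$D_x(S)\le\int f(z\mid x)D_{xz}(S)\,dz.\tag{11}$$
If $v\in S$, put $S'=S\setminus\{v\}$. Since $\int h_v=0$, for every $z$ we have
$$J_x(S,h)=\int h_v(y)\{J_{xy}(S',h)-J_{xz}(S',h)\}\,dy.$$
Apply (9) to the difference, and note that $\int|h_v|\le1$. When $T=\{t\}$, integration over $y$ turns $k_t$ into $\int h_v(y)g(\cdot-q_{t-v}y)\,dy$, whose norm is at most $\rho_1$ by (8). Averaging over $z$, we obtain
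$$D_x(S)\le\sum_{\emptyset\ne T\subset(v,N]\setminus S'}c_{|T|}\Big(\prod_{t\in T}a_{t-v}\Big)\int f(z\mid x)D_{xz}(S'\cup T)\,dz,\tag{12}$$
where $c_1=\rho_1$ and $c_i=\Lambda^i$ for $i\ge2$.

Starting from (10), apply (11) or (12) at each time up to $n-1$, and regard $T$ as the set of children of $v$. Distinct terms correspond to distinct trees in $\mathcal T_s$. Relative to $w(\tau)$, a factor $\Lambda/\rho_1$ is lost only on edges leaving the root or a vertex with at least two children. There are at most $2|\partial\tau|$ such edges, and $(\Lambda/\rho_1)^2=\lambda_0$. $\square$

**Lemma 2.** *There is $\epsilon_0\in(0,1]$, depending only on $\rho_1$, with the following property. Suppose that $\lambda_n,\dots,\lambda_N\ge0$ satisfy $\sum_{t=n}^Na_{t-v}\lambda_t\le\epsilon_0$ for all $v<n$. Let $\mathcal T_{s,t}$ consist of the trees in $\mathcal T_s$ in which $t$ is a leaf of minimal depth. Then*
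$$\sum_{\tau\in\mathcal T_{s,t}}w(\tau)\prod_{t'\in\partial\tau}\lambda_{t'}\le C\lambda_tu_{t-s}.$$

**Proof** Put $\bar\rho=\sqrt{\rho_1}$, $y=-\log\bar\rho$ and $\epsilon_0=\min\{1,(1-\bar\rho)y\}$. Then $\rho_1(e^z-1)\le\bar\rho z$ for $0\le z\le y$.

Give each tree the weight appearing in the lemma. Call a tree in $\mathcal T_v$ a *branch* if its root has exactly one child. Let $B_v(i)$ be the total weight of the branches at $v$ whose leaves all have depth at least $i$. A tree in $\mathcal T_v$ is a nonempty set of branches, so the trees with this depth restriction have total weight at most $e^{B_v(i)}-1$. Hence, for $i\ge1$,
$$B_v(1)\le\epsilon_0+\sum_{v<v'<n}\rho_1a_{v'-v}\big(e^{B_{v'}(1)}-1\big),\qquad B_v(i+1)\le\sum_{v<v'<n}\rho_1a_{v'-v}\big(e^{B_{v'}(i)}-1\big).$$
Downward induction on $v$ gives $B_v(1)\le y$. Induction on $i$ then gives $B_v(i)\le y\bar\rho^{\,i-1}$.

A tree in $\mathcal T_{s,t}$ consists of a path $s=v_0<\dots<v_\ell=t$ and a possibly empty set of further branches at each $v_i$, $i<\ell$. Because $t$ has minimal depth, the leaves of the branches at $v_i$ lie at least $\ell-i$ edges below $v_i$. Summing over these branches multiplies the weight of the path by at most
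$$\exp\Big\{\sum_{i<\ell}B_{v_i}(\ell-i)\Big\}\le\exp\{y/(1-\bar\rho)\}.$$
The paths have total weight at most $\lambda_tu_{t-s}$. $\square$

We next introduce a partially observed future $Z=(Z_n,\dots,Z_N)$. Independently of everything else, each time $t\in[n,N]$ is *retained* with probability $o_t$. We set $Z_t=\Theta_t$ if $t$ is retained, and let $Z_t$ be an independent uniform angle otherwise. We use two schemes:
$$\text{(i)}\ \ o_t=\mathbf 1\{t\ge n+k_0m\},\qquad\qquad\text{(ii)}\ \ o_t=\epsilon.$$
Scheme (i) will give the upper bounds, and scheme (ii) the lower bounds.

**Lemma 3.** *There are $\eta,k_0,\epsilon>0$, depending only on $g$, such that the following holds in both schemes when $A_{m+1}\le\eta$. For every bounded function $\Psi$, there are nonnegative functions $b_n,\dots,b_N$ of $\Theta_{<n}$ with $\sum_tb_t^2\le E[\Psi(Z)^2\mid\mathcal F_{n-1}]$ such that*
$$|E_{x'}\Psi(Z)-E_x\Psi(Z)|\le C\sum_{t=n}^Nu_{t-s}\,E_xb_t\tag{13}$$
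*whenever the histories $x,x'$ differ only at time $s$.*

**Proof** Let $\bar u_k$ be the coefficients of $(1-\kappa\sum_ja_jz^j)^{-1}$, and put
$$\omega_v=\sum_{t=n}^N\bar u_{t-v}o_t\le1/\delta.$$
For $v<n$, we have $\omega_v=\kappa\sum_ja_j\omega_{v+j}$. In scheme (ii), $\omega_v\le\epsilon/\delta$. In scheme (i), for $v<n$,
$$\omega_v\le\sum_{\ell\ge1}\kappa^\ell P(L_1+\dots+L_\ell>k_0m)\le\eta/\delta^2+\kappa^{k_0}/\delta.$$
Thus $\sup_{v<n}\omega_v$ can be made as small as we wish by a choice of constants depending only on $g$.

Take $F=E[\Psi(Z)\mid\Theta]$, and fix a history $x$ ending at $n-1$. Let $\mathcal E_S$ be the event that every $t\in S$ has $R_t=1$ and has a retained descendant. By (2),
$$J_x(S,h)=E_x\Big[\Psi(Z)\prod_{t\in S}\delta^{-1}R_th_t(V_t)\Big]=E_x\Big[\Psi(Z)\,\mathbf 1_{\mathcal E_S}\prod_{t\in S}\delta^{-1}h_t(V_t)\Big].$$
The second equality holds because $Z$ does not depend on $V_t$ when $t$ has no retained descendant.

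On $\mathcal E_S$, the lines of descent from distinct points of $S$ are disjoint, since each time has at most one parent. A union bound over systems of disjoint paths gives $P(\mathcal E_S)\le\prod_{t\in S}\delta\omega_t$.

The $V_t$ are independent and uniform, and are independent of the events $\mathcal E_S$. Hence the factors multiplying $\Psi(Z)$ are orthogonal for distinct $S$, whatever functions $h$ are chosen for each $S$. Their squared norms are at most $\prod_{t\in S}(\omega_t/\delta)$. Bessel's inequality gives
$$\sum_SD(S)^2\prod_{t\in S}(\delta/\omega_t)\le E[\Psi(Z)^2\mid\mathcal F_{n-1}].$$
Sets containing a time with $\omega_t=0$ have $D(S)=0$ and are omitted.

Define
$$b_t=\max_{S\ni t}D(S)\prod_{t'\in S}\Big(\frac{\delta}{2\omega_{t'}}\Big)^{1/2},\qquad\lambda_t=\lambda_0\Big(\frac{2\omega_t}{\delta}\Big)^{1/2}\le C.$$
The bound on $\sum_tb_t^2$ follows from $|S|2^{-|S|}\le1$. For every leaf $t$ of a tree $\tau$,
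$$\lambda_0^{|\partial\tau|}D(\partial\tau)\le b_t\prod_{t'\in\partial\tau}\lambda_{t'}.$$
Finally, for $v<n$, Jensen's inequality gives
$$\sum_ta_{t-v}\lambda_t\le\lambda_0\{2\omega_v/(\delta\kappa)\}^{1/2},$$
which is at most $\epsilon_0$ for a suitable choice of $\eta,k_0,\epsilon$. Lemmas 1 and 2 now yield (13). $\square$

Let $\pi_x$ and $\pi$ be the densities of $Z$ under $P_x$ and under the stationary law. For a history $x$ ending at $0$, put
$$\mathsf v(x)=\tfrac12\|\pi_x-\pi\|_1,\qquad\mathsf h(x)=\|\sqrt{\pi_x}-\sqrt\pi\|_2.$$
We write KL for the Kullback–Leibler divergence.

**Lemma 4.** *In both schemes:*

(a) *The maximal correlation between $\mathcal F_0$ and $Z$ is at most $C\|W\|_{\rm op}$.*

(b) *The mutual information between $\mathcal F_0$ and $Z$ is at most $C\|W\|_{\rm HS}^2$.*

(c) *$\mathsf h(x)\le C\|W\|_{\infty\to2}$ for every $x$.*

**Proof** (a) Put $\Psi_s=E[\Psi(Z)\mid\mathcal F_s]$. The variable $\Psi_{s-1}$ is an average of $\Psi_s$ over the value at time $s$. Hence (13) gives
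$$\|\Psi_s-\Psi_{s-1}\|_2\le C\sum_tu_{t-s}\|b_t\|_2.$$
By martingale orthogonality and tail triviality,
$$\operatorname{Var}\Psi_0=\sum_{s\le0}\|\Psi_s-\Psi_{s-1}\|_2^2\le C\|W\|_{\rm op}^2\,E\Psi(Z)^2.$$

(b) Apply (13) with $\Psi=\pi_{x'}/\pi_x-1$. The Cauchy–Schwarz inequality gives
$$\mathrm{KL}(\pi_{x'}\|\pi_x)\le\int\frac{(\pi_{x'}-\pi_x)^2}{\pi_x}\le C\sum_tu_{t-s}^2.$$
Let $\pi_{(s)}$ be the conditional density of $Z$ given $\mathcal F_s$. By convexity, the same bound holds for $\mathrm{KL}(\pi_{(s)}\|\pi_{(s-1)})$. The martingale property gives
$$E\,\mathrm{KL}(\pi_{(s)}\|\pi_{(s-1)})=E\int\pi_{(s)}\log\pi_{(s)}-E\int\pi_{(s-1)}\log\pi_{(s-1)}.$$
Since $\pi_{(s)}\to\pi$ boundedly as $s\to-\infty$, the sum over $s\le0$ is the mutual information.

(c) Let $x,x'$ differ in finitely many places. Form a random history $z$ by choosing $x'_s$ with probability $\vartheta$ and $x_s$ otherwise, independently over $s$. Let $\bar\pi_\vartheta$ be the average of $\pi_z$. The derivative of $\int\Psi\bar\pi_\vartheta$ in $\vartheta$ is the sum over $s$ of the mean effect of switching coordinate $s$ (the Margulis–Russo formula). By (13),
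$$\Big|\int\Psi\,\partial_\vartheta\bar\pi_\vartheta\Big|\le C\|W\|_{\infty\to2}\Big(\int\Psi^2\bar\pi_\vartheta\Big)^{1/2}.$$
The choice $\Psi=\partial_\vartheta\log\bar\pi_\vartheta$ gives $\|\partial_\vartheta\sqrt{\bar\pi_\vartheta}\|_2\le C\|W\|_{\infty\to2}$. Integrate over $\vartheta\in[0,1]$ and extend to arbitrary $x'$ by continuity. Then average over $x'$, using the convexity of the squared Hellinger distance. $\square$

**Proof of Theorem 1** The upper bounds follow from Lemma 4 in scheme (i), together with Pinsker's inequality and $\mathsf v\le\mathsf h$.

For the lower bounds, we use scheme (ii). Since $Z$ is a randomized function of the future, lower bounds for its dependence on the past apply to the process itself. For a unit vector $(c_t)$, put
$$Y=\epsilon^{-1}\sum_{t=n}^Nc_t\cos Z_t,$$
so that $E[Y\mid\Theta]=\sum_tc_tX_t$. By (3), the last sum is a linear combination of bounded martingale differences, with coefficients of $\ell^2$ norm at most $K$. The Azuma–Hoeffding inequality therefore gives
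$$E\exp\{\lambda(Y-EY)\}\le\exp(C\lambda^2),\qquad\lambda\in\mathbb R,\tag{14}$$
both under the stationary law and under every $P_x$. The same bound holds for stationary linear forms in the $X_s$ or the $e_s$ with unit coefficient vectors.

*The coefficient $\alpha$.* Since $\gamma_k\ge K^{-2}u_k$, we can choose $Y$ and a finite sum $Y'=\sum_{s\le0}c'_sX_s$, both with unit coefficient vectors, such that $EYY'\ge c\|W\|_{\rm op}$. Clip both variables to $[-Q,Q]$. By (14), this changes each of them by at most $C/Q$ in $L^2$. By Lemma 4(a), it changes their covariance by at most $C\|W\|_{\rm op}/Q$. The covariance of the clipped variables is at most $4Q^2\alpha(n)$. A sufficiently large constant $Q$ gives $\alpha(n)\ge c\|W\|_{\rm op}$, and we let $N\to\infty$.

*The information.* For histories ending at $0$, put $\Delta(x)^2=\sum_{t=n}^N(E_xX_t)^2$. Almost surely, $E[X_t\mid\mathcal F_0]=\sum_{s\le0}u_{t-s}e_s$. Moreover, $Ee_0^2=(2\sum_ku_k^2)^{-1}$. Minkowski's inequality, the martingale bound above and (6) give
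$$E\Delta^2\ge c\|W\|_{\rm HS}^2,\qquad E\Delta^4\le C\|W\|_{\rm HS}^4,\qquad\Delta(\mathbf 0)=K^{-1}\|W\|_{\infty\to2}.\tag{15}$$
For $\Delta(x)>0$, choose $c_t=E_xX_t/\Delta(x)$. Then $E_xY=\Delta(x)$ and $EY=0$. The variational formula for KL and (14) yield
$$\mathrm{KL}(\pi_x\|\pi)\ge\sup_\lambda\{\lambda\Delta(x)-C\lambda^2\}\ge c\Delta(x)^2.$$
Taking expectations and letting $N\to\infty$ proves the bound for $I(n)$.

*The coefficients $\beta$ and $\varphi$.* With the same $Y$, split $\Delta(x)=\int Y(\pi_x-\pi)$ according to whether $|Y|\le Q$. The Cauchy–Schwarz inequality and (14) give
$$\Delta(x)\le2Q\,\mathsf v(x)+Q^{-1}\int Y^2|\pi_x-\pi|\le2Q\,\mathsf v(x)+CQ^{-1}\{1+\Delta(x)\}^2\,\mathsf h(x).\tag{16}$$
For either of the two relevant norms, adding a row to $W$ increases the norm by at most $K$. We can therefore choose $N$ so that
$$\tfrac12\min\{1,\|W_n\|\}\le\|W\|\le1+K.$$

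For $\varphi$, take $x=\mathbf 0$ in (16). By (15) and Lemma 4(c),
$$c\|W\|_{\infty\to2}\le2Q\varphi(n)+CQ^{-1}\|W\|_{\infty\to2}.$$
For $\beta$, take expectations in (16). Hölder's inequality and (15) give $E\Delta\ge c\|W\|_{\rm HS}$. Since $\mathsf h^2\le\mathrm{KL}$, Lemma 4(b) gives $E\mathsf h^2\le C\|W\|_{\rm HS}^2$. Hence
$$c\|W\|_{\rm HS}\le2Q\beta(n)+CQ^{-1}\|W\|_{\rm HS}.$$
In both cases, a sufficiently large constant $Q$ completes the proof. $\square$

**Proof of Theorem 2** Theorem 1 and $u_k\ge\rho_1a_k$ give $I(1)\ge c\sum_jja_j^2$.

For the reverse bound, consider the reference law of $(\Theta_t)_{t\ge1}$ with transition densities
$$A_t+\sum_{j<t}a_jg(\theta_t-q_j\theta_{t-j})\ge\delta.$$
Mutual information is at most the mean divergence of the conditional law from any fixed reference law. The chain rule and the bound of KL by the $\chi^2$ divergence give
$$I(1)\le\delta^{-1}\sum_{t\ge1}E\Big\|\sum_{j\ge t}a_j\{g(\cdot-q_j\Theta_{t-j})-1\}\Big\|_2^2.$$
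In (2), two times without a common ancestor have conditionally independent uniform values. Summing over the most recent common ancestor, we obtain for $l\ne0$
$$\big|Ee^{\mathrm il(\pm\Theta_s\pm\Theta_{s'})}\big|\le\sum_v\bar u_{s-v}\bar u_{s'-v}.$$
The matrix on the right has row sums $\delta^{-2}$. Parseval's identity and Schur's test yield
$$I(1)\le\delta^{-3}\|g-1\|_2^2\sum_jja_j^2.$$

It remains to treat the CACF. For a sequence $y$, write $[y]^2=\sum_{k\ge1}ky_k^2$. This is $\pi^{-1}$ times the integral, over the unit disc, of the squared modulus of the derivative of $\sum_ky_kz^k$. On that disc, $K^{-1}\le|\phi_i|\le2$ and $(1/\phi_i)'=-\phi_i'/\phi_i^2$. Hence
$$[u]\asymp[a]\asymp[\tilde u].\tag{17}$$
A left shift does not increase $[\,\cdot\,]$, so (4) gives $[\gamma]\le K[u]$. It also follows from (4) that
$$\tilde u_k=\Big(\sum_i\tilde u_i^2\Big)\Big(\tilde\gamma_k-\rho_1\sum_jq_ja_j\tilde\gamma_{k+j}\Big),$$
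whence $[\tilde u]\le2K^2[\tilde\gamma]$. The result follows from $\tilde\gamma_k^2\le|r_k^{(C)}|\le\gamma_k^2$. $\square$

**Proof of Theorem 3** Choose $\ell\ge k_0m$ with $u_\ell>0$. Since $u_{i+\ell}\ge u_iu_\ell$, each norm satisfies
$$u_\ell\|W_n\|\le\|W_{n+\ell}\|\le\|W_{n+k_0m}\|.$$
Theorem 1 now gives all assertions except that for $\psi$. For the finitely many $n\le k_0m$, we use that $\alpha,\rho,\beta,\varphi\le1$, and that $I(n)\le I(1)\le C\|W_1\|_{\rm HS}^2$ by Theorem 2.

*Upper bound for $\psi$.* Choose $m'$ with $(\lambda_0/\delta)A_{m'+1}\le\epsilon_0/2$. Put $\lambda_t=\epsilon_0/2$ for $t<n+m'$, and $\lambda_t=\lambda_0/\delta$ otherwise. These numbers satisfy the hypothesis of Lemma 2. The leaves of a tree are distinct, so at most $m'$ of them lie below $n+m'$. Hence $(\lambda_0/\delta)^{|\partial\tau|}\le C_a\prod_{t\in\partial\tau}\lambda_t$. For histories differing only at $s$, Lemmas 1 and 2 give
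$$|E_{x'}F-E_xF|\le C_a\Big(\sum_{t=n}^Nu_{t-s}\Big)E_x\Big[\max_{S\ne\emptyset}\delta^{|S|}D(S)\Big].\tag{18}$$
If $F\ge0$, then $\delta^{|S|}D(S)\le E[F\mid\mathcal F_{n-1}]$, because $\delta|h_t|\le f$. Changing one coordinate at a time, we obtain
$$E_{x'}F\le\exp(C_a\|W_n\|_{\infty\to1})\,E_xF$$
for all histories ending at $0$. When $\bar a:=\sum_jja_j$ is finite, $\|W_n\|_{\infty\to1}$ is bounded in $n$ by (7). It follows that $\psi(n)\le C_a\|W_n\|_{\infty\to1}$.

*Lower bound for $\psi$.* For $0<\vartheta\le1/2$ and $n\le t\le N$, define
$$Y_t=X_t-\rho_1\sum_{v=n}^{t-1}a_{t-v}X_v,\qquad y_t=\rho_1\sum_{v<n}a_{t-v}X_v,\qquad F_\vartheta=\prod_{t=n}^N(1+\vartheta Y_t)\ge0.$$
The variable $E[Y_t\mid\mathcal F_{t-1}]=y_t$ is $\mathcal F_{n-1}$-measurable. Integrating backwards from time $N$ shows that, for $F=F_\vartheta$ and a history $x$ ending at $n-1$,
$$J_x(S,h)=\prod_{t\in S}\Big(\vartheta\int h_t(\theta)\cos\theta\,d\theta\Big)\prod_{t\notin S}(1+\vartheta y_t).\tag{19}$$

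Suppose first that $\bar a<\infty$. Then $\sum_t|y_t|\le\bar a$, and so $EF_\vartheta\le e^{\bar a}$. Consider $F=F_\vartheta-1-\vartheta\sum_tY_t$. Its $J_x(S,h)$ is obtained from (19) by deleting the terms of degree at most one in $\vartheta$. Thus $D(S)\le\vartheta^2e^{\bar a}$, and (18) gives
$$|E_{\mathbf 0}F-EF|\le C_a\vartheta^2\|W\|_{\infty\to1}.$$
On the other hand, $E\sum_tY_t=0$, while (6) gives
$$E_{\mathbf 0}\sum_tY_t\ge(1-\rho_1)\sum_tE_{\mathbf 0}X_t=K^{-2}\|W\|_{\infty\to1}.$$
Therefore
$$\psi(n)\,e^{\bar a}\ge E_{\mathbf 0}F_\vartheta-EF_\vartheta\ge(\vartheta K^{-2}-C_a\vartheta^2)\|W\|_{\infty\to1}.$$
Choose $\vartheta$ small and let $N\to\infty$.

Suppose now that $\bar a=\infty$. Take $\vartheta=1/2$, and put
$$\bar y_t=\rho_1A_{t-n+1},\qquad\Pi=\prod_{t=n}^N\frac{2+y_t}{2+\bar y_t},\qquad\Sigma=\sum_{t=n}^N(\bar y_t-y_t).$$
Then $e^{-\Sigma}\le\Pi\le e^{-\Sigma/3}$. Under $P_{\mathbf 0}$, we have $\Sigma\le2n$. Under the stationary law, $\Sigma$ increases with $N$ to $\rho_1\sum_{k\ge1}A_k(1-X_{n-k})$. This series is almost surely infinite. Indeed, its partial sums are increasing, their means diverge, and their variances are at most a constant times their means. By (19) with $S=\emptyset$,
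$$E_{\mathbf 0}F_{1/2}/EF_{1/2}=E_{\mathbf 0}\Pi/E\Pi\to\infty.$$
Hence $\psi(n)=\infty$, in agreement with (7). $\square$

**Proof of Theorem 4** Schur's test gives $\|W_n\|_{\rm op}\le\sum_{k\ge n}u_k\to0$. Each of the other three norms is either infinite for every $n$ or tends to zero, and (7) and (17) decide which case occurs. In view of Theorem 3, it remains to show that $\varphi(n)$ or $\beta(n)$ equals one when the corresponding norm is infinite.

By (14) and Chebyshev's inequality, $\mathsf v(x)\ge1-C/\Delta(x)^2$. If $\|W_n\|_{\infty\to2}=\infty$, then $\Delta(\mathbf 0)\to\infty$ as $N\to\infty$, so $\varphi(n)=1$.

If $\|W_n\|_{\rm HS}=\infty$, then (15) and the Paley–Zygmund inequality show that the increasing limit of $\Delta$ is infinite with positive probability. Changing finitely many coordinates of $x$ changes $(E_xX_t)_{t\ge1}$ by a summable sequence. The event that the limit is infinite is therefore a tail event, and has probability one. Hence $\mathsf v\to1$ almost surely, and $\beta(n)=1$. $\square$

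**Proof of Theorem 5** For balanced signs, $\phi_2(z)$ equals $\phi_1(z)$ or $\phi_1(e^{\mathrm i\pi/d}z)$. By (4), $|\tilde\gamma_k|=\gamma_k$, and (5) follows from Theorem 3.

Let the order be finite. As noted in Section 4, $u_kG^{-k}$ is bounded and has a positive limit along the multiples of $d$. Thus $\gamma_k=O(G^k)$ and $I(n)\asymp G^{2n}$.

Suppose that $\phi_2(z)=0$ for some $|z|\le1/G$. Then
$$1\le\rho_1\sum_ja_j|z|^j\le\rho_1\sum_ja_jG^{-j}=1.$$
Equality in the triangle inequality forces $q_j(Gz)^j=1$ whenever $a_j>0$. Hence $(Gz)^{2d}=1$, and the signs are balanced.

For unbalanced signs, all zeros of $\phi_2$ therefore have modulus greater than $1/G$. Consequently, $\tilde\gamma_k=O(\tilde G^k)$ for some $\tilde G<G$. The right-hand side of (5) is then $O((G\tilde G)^n)$, which proves the theorem. $\square$
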